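# Binding Secrets in Zero-Sum Dynamic Games among Teams with Delayed Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon zero-sum games between two teams with finite state and action sets. Actions are public, and teammates may randomize jointly. Local states are shared within a team after $d$ periods and with everyone after $D\ge d$ periods. We show that for $d\ge2$ a team can be forced to maintain a state that stays secret forever. Consider any finite zero-sum game in which the players control separate private states, with rational transition probabilities and payoffs determined by public signals. It is simulated by a delayed-sharing game with two agents per team and a penalty for failing a test, and the lower and upper values are preserved exactly. For terminal payoffs we obtain a sharp threshold. If $d=1$, or if every team is a single agent, the value exists for every $D$. If $d\ge2$, there is a game between a two-agent team and a single opponent that has no value, and hence no $\varepsilon$-Team Nash Equilibrium for small $\varepsilon$. For $d\ge2$ the value also cannot be approximated by any algorithm in the games where it exists. The negative results hold even when every state becomes public after two periods.

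## I. INTRODUCTION

In many competitive systems private information is short-lived. A fleet learns where its rival's vehicles were a few minutes ago, and a wireless network learns which channels its competitor used in earlier slots. Members of the same team may also hear from each other only after a delay. Delayed sharing is the standard model of such systems.

Delayed sharing appears to rule out the hardest feature of asymmetric information, namely a secret that matters forever. If all states and actions are public after two periods, the system has nowhere to store such a secret. One would therefore expect these games to behave much like stochastic games with perfect monitoring.

There is one reason for doubt. Tang, Tavafoghi, Subramanian, Nayyar and Teneketzis [1] showed that a game among teams is equivalent to a game among coordinators who issue prescriptions. They observed that prescriptions are not public, and that a coordinator must take its past prescriptions into account when the intra-team delay is at least two. Disclosing a state reveals how a prescription was used, but it does not reveal the whole prescription.

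We show that this residual information is as powerful as a permanently private state. A team can store a secret in its prescriptions. The rules of the game can force it to update that secret according to any given finite dynamics, while the complete public record reveals nothing beyond the intended signals. As a consequence, approximate equilibria can fail to exist.

### A. Related Literature

Delayed sharing was introduced by Witsenhausen [2]. For a single team, Varaiya and Walrand [3] showed that his separation conjecture holds for delay one and fails for longer delays. Nayyar, Mahajan and Teneketzis [4] found the correct sufficient statistics. Tang et al. [1] extended this approach to competing teams over a finite horizon, where equilibria always exist. We use their model, with an infinite horizon and with public observations that disclose every state.

Under perfect monitoring, zero-sum games with terminal payoffs have a value [5], as do those with bounded Borel payoffs [6]. A recent preprint [7] obtains approximate equilibria for any number of players. Games with time lags go back to Scarf and Shapley [8]. Levy [9] showed that the undiscounted value of a stochastic game survives suitably limited lags in the observation of actions. Shmaya [10], and Arieli and Levy [11], proved determinacy for Borel winning sets when individual players eventually learn all moves. Berwanger and van den Bogaard [12] transfer equilibria to games with bounded signal delays. These works do not treat teams with dispersed information.

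With a permanently private type, a game with terminal payoffs need not have a value; see Rosenberg and Vieille [13]. Our Example 1 is an elementary instance of this known phenomenon. Our existence proof adapts their idea of alternating between two kinds of strategies, also used by Li and Venel [14]. In our setting neither side is better informed, and the alternation is driven by a quantity that is observed late.

The simulation borrows from cryptography. Ben-Or, Goldwasser, Kilian and Wigderson [15] showed that two isolated provers can make commitments and give zero-knowledge proofs. Kent [16] and Lunghi et al. [17] sustain commitments over many rounds using communication delays. We use the clause-versus-variable test of [18] and additive secret sharing in the manner of [19]. Here these tools have to work with fixed finite alphabets over an infinite horizon. Moreover, the provers see each other's actions, and the verifier's whole memory is eventually published.

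### B. Contribution

All our results concern finite zero-sum games between two teams whose members may randomize jointly.

- For any delays $2\le d\le D$, two-agent teams simulate every game with private states (Definition 2). Lower and upper values are preserved exactly for bounded Borel, discounted, finite-horizon and terminal payoffs that depend on the public signals (Theorem 1). Conversely, every delayed-sharing game with rational transition probabilities reduces to a game with private states (Proposition 1).
- If $d=1$, or if each team is a single agent, every game with terminal payoffs has a value, whatever the public delay $D$ (Theorem 2).
- For any $2\le d\le D$, some game with terminal payoffs between a two-agent team and a single agent has no value. In this class, approximating the value is undecidable even when it exists (Theorem 3).

### C. Organization

Section II gives the model. Section III presents the simulation, and Section IV settles the existence of the value for terminal payoffs. Section V discusses the results and Section VI concludes. The longer proofs are in the Appendix.

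### D. Notation

Superscripts denote teams and agents, and subscripts denote time. We write $X_{s:t}=(X_s,\dots,X_t)$, and $-i$ is the opponent of $i$. Variables dated before the start of a game take a fixed dummy value. For real $x$, let $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. A *uniform sharing* of an element $x$ of a finite abelian group is a triple drawn uniformly from those with sum $x$. Any two of its three *shares* are independent and uniform, whatever $x$ is.

## II. PROBLEM FORMULATION

### A. System Model and Information Structure

There are two teams, $A$ and $B$, each with finitely many agents. In period $t$, agent $(i,j)$ has a local state $X_t^{i,j}$ and takes an action $U_t^{i,j}$. Both range over finite sets that do not depend on $t$. The state $X_t^i=(X_t^{i,j})_j$ of team $i$ evolves as

$$X_{t+1}^i=f^i(X_t^i,U_t,N_t^i),$$

where $U_t$ is the profile of all actions. The two initial team states and all the noises $N_t^i$ are independent, and each team's noises are identically distributed.

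Fix an *intra-team delay* $d$ and a *public delay* $D$ with $1\le d\le D<\infty$. When she acts in period $t$, agent $(i,j)$ knows

$$\big(U_{1:t-1},\;X_{1:t-D},\;X^i_{1:t-d},\;X^{i,j}_{1:t}\big). \tag{1}$$

This is the model of [1] with public observation $Y_t^i=X^i_{t-D+1}$, once each local state is enlarged to remember its last $D-1$ values. When $d=D=2$, everyone learns every state after two periods.

### B. Strategies and Payoffs

A pure strategy of a team maps each member's information (1) to an action. A *strategy* is a probability measure on the team's pure strategies. Thus teammates randomize jointly, while the two teams randomize independently.

The payoff is a bounded Borel function of the play $(X_t,U_t)_t$. Team $A$ maximizes its expectation $J(\sigma,\tau)$ and team $B$ minimizes it. A *terminal payoff* is given by a set $\mathcal S$ of state-action profiles and a function $r:\mathcal S\to\mathbb R$. It equals $r(X_t,U_t)$ for the first $t$ with $(X_t,U_t)\in\mathcal S$, and it equals $0$ if there is no such $t$.

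### C. Solution Concept

**Definition 1.** The *lower* and *upper values* are

$$\underline v=\sup_\sigma\inf_\tau J(\sigma,\tau),\qquad \overline v=\inf_\tau\sup_\sigma J(\sigma,\tau).$$

The game *has a value* if they are equal. A pair $(\sigma,\tau)$ is an *$\varepsilon$-Team Nash Equilibrium* if neither team gains more than $\varepsilon$ by changing its strategy.

An $\varepsilon$-equilibrium forces $\overline v-\underline v\le2\varepsilon$. Such equilibria exist for every $\varepsilon>0$ exactly when the game has a value.

### D. Games with Private States

We compare the above model with one in which private information need never be disclosed.

**Definition 2.** A *game with private states* $\mathcal P$ has two individual players, $A$ and $B$. Player $i$ has finite sets $\mathcal Z^i$, $\mathcal A^i$ and $\mathcal Y^i$ of states, actions and signals, a fixed initial state $z_1^i$ and a fixed initial signal $y_0^i$. In round $t\ge1$ the players simultaneously choose actions $a_t^i$, and

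$$(z_{t+1}^i,\,y_t^i)=h^i\big(z_t^i,\,a_t^i,\,y_{t-1}^{-i},\,w_t^i\big). \tag{2}$$

The noises $w_t^i$ are independent and uniform on a cyclic group $\mathbb Z_m$. After the round, player $i$ observes $w_t^i$ and $y_t^{-i}$, and he has perfect recall. The payoff is a function of the public signals $y_t=(y_t^A,y_t^B)$.

A player thus knows his own state, but he sees neither the state nor the actions of his opponent. Any rational transition probabilities can be written in the form (2).

**Example 1 (Waiting Game).** In round 1, player $A$ privately receives a uniform type in $\{0,1\}$, which never changes. From round 2 on, type 1 may stop, but type 0 cannot. Player $B$ may stop in any round. If $A$ stops no later than $B$, the payoff is $1/2$. If $B$ stops first, $A$'s next signal shows his type, and the payoff is $1$ for type 1 and $-1/2$ for type 0. If nobody stops, the payoff is $0$.

A strategy pair amounts to independent random times $t_A\in\{2,3,\dots,\infty\}$ for type 1 and $t_B\in\{1,2,\dots,\infty\}$. Then

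$$J=\tfrac14\mathbb P(t_A\le t_B,\ t_A<\infty)+\tfrac12\mathbb P(t_B<t_A)-\tfrac14\mathbb P(t_B<\infty).$$

This is at most $1/4$. For any law of $t_B$, it tends to $1/4$ as a deterministic $t_A$ tends to infinity. Hence $\overline v=1/4$.

Now fix the law of $t_A$ and let $\gamma=\mathbb P(t_A=\infty)$. If $B$ never stops, the payoff is $(1-\gamma)/4$. If he stops very late, it tends to $\gamma/4$. So $\underline v\le1/8$. Choosing $t_A\in\{2,\infty\}$ with equal probabilities guarantees $1/8$, so $\underline v=1/8$.

The example needs a type that is hidden for an unbounded time and that its owner cannot change. We show next that delayed sharing can provide both properties.

## III. SIMULATION OF PRIVATE STATES

### A. A Preliminary Result

One direction of the comparison follows from the coordinator construction of [1].

**Proposition 1.** *For every game of Section II-A with rational initial and transition probabilities, there is a game with private states whose signals determine the play and which has the same lower and upper values for every bounded Borel payoff.*

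*Proof.* See Appendix A. ∎

### B. The Simulating Game

Fix a game with private states $\mathcal P$ and delays $2\le d\le D$. We build a game $\widehat{\mathcal P}$ by replacing each player with a team of two agents. We describe one team and drop its superscript, writing $\tilde y_t$ and $\widetilde{\mathcal Y}$ for the opponent's signal and signal set. Periods are numbered from $0$, and period $t\ge1$ simulates round $t$.

**Secrets.** A *secret* $\theta=(z,\varphi,k)$ consists of a state $z\in\mathcal Z$, a plan $\varphi:\widetilde{\mathcal Y}\to\mathcal A$ and a key $k\in\mathbb Z_m$. Identify the finite set $\Theta$ of secrets with a cyclic group, and let $\Xi=\Theta\times\Theta$.

In period $t$, both agents observe a fresh uniform coin $c_t\in\mathbb Z_m$, and agent 1 publicly announces a signal $y_t\in\mathcal Y$. The simulated noise is $k+c_t$. For $t\ge1$, the legal pairs of old and new secrets are

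$$\mathcal C_t(y)=\Big\{\big((z,\varphi,k),(z',\varphi',k')\big):\ h\big(z,\varphi(\tilde y_{t-1}),\tilde y_{t-1},k+c_t\big)=(z',y)\Big\}. \tag{3}$$

Here $\tilde y_{t-1}$ is the opponent's last announcement, except that $\tilde y_0$ is always the fixed initial signal. Let $\mathcal C_0(y)$ be the set of pairs with $z'=z_1$.

**Tables and clauses.** A *table* assigns values to eleven variables:

$$y\in\mathcal Y,\qquad \pi,\ x_1,x_2,x_3,\ o_1,o_2,o_3\in\Xi,\qquad L_1,L_2,L_3:\Xi\to\Xi .$$

The $x_\ell$ are shares of a pair of secrets, and the $L_\ell$ are shares of a list of legal pairs. The variable $\pi$ points into that list, and the $o_\ell$ are offsets. There are five *clauses*:

| Clause | Variables | Requirement in period $t$ |
|---|---|---|
| List | $y,L_1,L_2,L_3$ | $L_1(\xi)+L_2(\xi)+L_3(\xi)\in\mathcal C_t(y)$ for all $\xi\in\Xi$ |
| Offset | $y,o_1,o_2,o_3$ | $o_1+o_2+o_3=0$ |
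| $\mathrm{Share}_\ell$, $\ell=1,2,3$ | $y,\pi,L_\ell,o_\ell,x_\ell$ | $x_\ell=L_\ell(\pi)+o_\ell$ |

Every clause contains $y$. If a table satisfies all five clauses, then

$$x_1+x_2+x_3=L_1(\pi)+L_2(\pi)+L_3(\pi)\in\mathcal C_t(y). \tag{4}$$

**Questions and answers.** There are 23 pairs $(K,v)$ consisting of a clause $K$ and one of its variables $v$. In each period a fresh pair $Q_t=(K_t,v_t)$ is drawn uniformly. Agent 1 observes $K_t$ and must give values to its variables. Her value for $y$ is her announcement. Agent 2 observes $v_t$ and must give a value to it.

Apart from the announcement, the answers are encrypted. For each question, fix an injective encoding of its possible answers into a common cyclic group $\mathbb Z_n$. Agent $j$ privately observes a fresh uniform pad $\kappa_t^j\in\mathbb Z_n$ and publicly plays some $u_t^j\in\mathbb Z_n$. Her answer is the one encoded by $u_t^j+\kappa_t^j$. The actions of the two agents are therefore $(y_t,u_t^1)$ and $u_t^2$.

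**The test.** The team *passes* period $t$ if the following conditions hold.

1. Both codes are valid, and the two answers give the same value to $v_t$.
2. Agent 1's answer satisfies $K_t$.
3. If $K_{t-1}=K_t=\mathrm{Share}_\ell$, the first component of her present value of $x_\ell$ equals the second component of her previous value of $x_\ell$.

Otherwise the team *fails* period $t$. Let $T^i\in\{0,1,\dots,\infty\}$ be the first period that team $i$ fails.

**Local states.** Each agent's local state consists of her question, her pad, $c_t$, $\tilde y_{t-1}$ and a flag marking period 0. Agent 1's local state also holds her previous question and answer, and a flag recording an earlier failure. This is a finite system of the form in Section II-A, and the outcome of the test is a function of $(X_t^i,U_t^i)$. All questions, pads and answers become public after $D$ periods.

### C. Binding and Hiding

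Let $\mathcal H_t$ denote the following information, which is common to both agents of a team in period $t$: the team's pure strategy, $U_{0:t-1}$, its own states up to $t-d$, the opponent's states up to $t-D$, and $c_{0:t}$. Put

$$p=23^{-d}n^{-2},\qquad M=2/p .$$

The first lemma says that a team either follows the dynamics (2) or risks failing.

**Lemma 1 (Binding).** *For any strategy of a team there is a random period $S\in\{0,1,\dots,\infty\}$, with $\{S=t\}$ determined by $\mathcal H_t$, such that the following hold against every opponent.*

*(a) The team passes every period $t<S$. Its announcement and answers in such a period are read from a table determined by $\mathcal H_t$. There are secrets $\theta_0,\theta_1,\dots$ such that the table of each period $t<S$ has $x_1+x_2+x_3=(\theta_t,\theta_{t+1})\in\mathcal C_t(y_t)$.*

*(b) On $\{S=t\}$, the team fails period $t$ with conditional probability at least $p$ given $\mathcal H_t$.*

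*Proof.* See Appendix B. ∎

Given a behavioral strategy $\tau$ in $\mathcal P$, define the *honest strategy* $\tau^*$ of the corresponding team as follows. All random choices below are made jointly by the two agents.

Let $\theta_0$ and the announcement of period 0 be fixed arbitrarily. In period $t\ge1$, the team computes $(z_{t+1},y_t)$ from $\theta_t$, $c_t$ and $\tilde y_{t-1}$ as in (3). In every period it then forms $\theta_{t+1}=(z_{t+1},\varphi_{t+1},k_{t+1})$. The key $k_{t+1}$ is fresh and uniform. For each possible $\tilde y_t$, the action $\varphi_{t+1}(\tilde y_t)$ is drawn as $\tau$ prescribes for round $t+1$ after that signal.

Each secret $\theta_t$ receives one fresh uniform sharing $(s_{t,1},s_{t,2},s_{t,3})$. Let $\rho_t:\Xi\to\mathcal C_t(y_t)$ fix the elements of $\mathcal C_t(y_t)$ and send all other points to its first element in some fixed order. In period $t$ the team draws $b\in\Xi$ uniformly. For each $\xi\in\Xi$ it draws an independent uniform sharing $(L_1(\xi),L_2(\xi),L_3(\xi))$ of $\rho_t(\xi+b)$. It then sets

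$$x_\ell=(s_{t,\ell},s_{t+1,\ell}),\qquad \pi=(\theta_t,\theta_{t+1})-b,\qquad o_\ell=x_\ell-L_\ell(\pi). \tag{5}$$

Both agents answer from this table. Since $\sum_\ell L_\ell(\pi)=\rho_t(\theta_t,\theta_{t+1})=\sum_\ell x_\ell$, all clauses hold, and so does condition 3. An honest team therefore never fails.

The second lemma says that the record of an honest team reveals nothing beyond its announcements.

**Lemma 2 (Hiding).** *There is a randomized procedure, the simulator, that sees only the signals and outputs a team's states and actions period by period. For every $\tau$ and against every opponent, the joint law of all states and actions is the same in the following two situations:*

*(i) the team uses $\tau^*$;*

*(ii) a player uses $\tau$ in $\mathcal P$, treating the opponent's announcements as signals, and the simulator produces the team's states and actions.*

*The simulator does not depend on $\tau$.*

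*Proof.* See Appendix C. ∎

Together the two lemmas turn an arbitrary team strategy into a strategy in $\mathcal P$.

**Lemma 3 (Extraction).** *For every strategy $\hat\sigma$ of team $A$ there is a strategy $\sigma$ of player $A$ in $\mathcal P$ with the following property. For every $\tau$, the plays under $(\hat\sigma,\tau^*)$ and $(\sigma,\tau)$ can be coupled so that announcements and signals coincide for $1\le t<S$, where $S$ is team $A$'s period from Lemma 1. The same holds with the two sides exchanged.*

*Proof.* See Appendix D. ∎

### D. The Simulation Theorem

**Theorem 1 (Simulation).** *Let $\mathcal P$ be a game with private states and let $2\le d\le D$. In each case below, $\mathcal P$ and $\widehat{\mathcal P}$ have the same lower value and the same upper value. The functions $g$ and $r$ take values in $[-1,1]$.*

*(a) The payoff in $\mathcal P$ is a Borel function $g(y_1,y_2,\dots)$. In $\widehat{\mathcal P}$ it is*

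$$g(y_1,y_2,\dots)-M\mathbf 1_{\{T^A<\infty\}}+M\mathbf 1_{\{T^B<\infty\}}.$$

*(b) The payoff in $\mathcal P$ is $\sum_{t\ge1}\alpha_t r(y_t)$, with nonnegative weights summing to one. In $\widehat{\mathcal P}$ it is*

$$\sum_{t\ge1}\alpha_t\big[r(y_t)-M\mathbf 1_{\{T^A\le t\}}+M\mathbf 1_{\{T^B\le t\}}\big].$$

*(c) The payoff in $\mathcal P$ is terminal: it is $r(y_t)$ for the first $t\ge1$ with $y_t$ in a given set. The game $\widehat{\mathcal P}$ stops at that time or at the first failure, whichever comes first. It pays $-M$ if only $A$ fails then, $M$ if only $B$ fails, $0$ if both fail, and $r(y_t)$ otherwise.*

*Proof.* Fix $\hat\sigma$, take $\sigma$ from Lemma 3, and let $\tau$ be arbitrary. Writing $\hat J$ for expected payoffs in $\widehat{\mathcal P}$, we claim that

$$\hat J(\hat\sigma,\tau^*)\le J(\sigma,\tau). \tag{6}$$

Team $B$ is honest, so it never fails. In case (a), the coupled payoffs are equal on $\{S=\infty\}$. On $\{S=t\}$, Lemma 1(b) bounds the conditional payoff in $\widehat{\mathcal P}$ by $1-pM=-1$, and every payoff in $\mathcal P$ is at least $-1$. In case (b), apply the same argument to the reward of each period $t$, separately on $\{S>t\}$ and $\{S\le t\}$. In case (c), the payoffs are equal if $S=\infty$ or if the game stops before $S$. Otherwise the conditional payoff given $\mathcal H_S$ is at most $(1-p)-pM\le-1$. This proves (6).

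By symmetry, for every $\hat\tau$ there is a $\tau$ such that

$$\hat J(\sigma^*,\hat\tau)\ge J(\sigma,\tau)\quad\text{for all }\sigma. \tag{7}$$

Restricting team $B$ to honest strategies and using (6) shows that the lower and upper values of $\widehat{\mathcal P}$ are at most the corresponding values of $\mathcal P$. Restricting team $A$ to honest strategies and using (7) gives the reverse inequalities. ∎

Case (b) covers all discount factors and all finite horizons with the same system and the same stage reward. Apart from the set-up period, there is no change of time scale.

**Remark 1.** Suppose a player of $\mathcal P$ has a single state and his signal is his action. He can then be kept as a single agent who makes announcements and is never tested. For him Lemma 2 is trivial, and Lemma 3 holds with $S=\infty$ by simulating the opponent's record. Theorem 1 is unchanged.

## IV. EXISTENCE OF EQUILIBRIA

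We now consider terminal payoffs. As in the compression results of [1], the cases $d=1$ and $d>1$ must be separated.

### A. Result for $d=1$

**Theorem 2.** *Suppose that $d=1$, or that each team consists of one agent. Then for every finite $D$, every game of Section II with a terminal payoff has a value.*

*Proof.* See Appendix E. ∎

In the proof, a team tracks the best payoff that its opponent could still obtain against its current plan. This quantity depends on the opponent's recent states, so it is known only after $D$ periods. The team alternates between two discount rates according to this delayed observation. An upcrossing argument bounds the total cost of reacting late.

### B. Result for $d>1$

**Theorem 3.** *Let $2\le d\le D$. Consider the games of Section II with rational data and terminal payoffs in which team $A$ has two agents and team $B$ is a single agent with no state.*

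*(a) One such game has $\underline v=1/8$ and $\overline v=1/4$. It has no $\varepsilon$-Team Nash Equilibrium for $\varepsilon<1/16$.*

*(b) No algorithm approximates the value of these games within $1/5$, even under the promise that the value exists.*

*Proof.* Example 1 is a game with private states and a terminal payoff, and its player $B$ is as in Remark 1. Theorem 1(c) gives (a).

For (b) we use the following known result [20]. Given a probabilistic finite automaton with rational transitions, it is undecidable whether some word is accepted with probability at least $3/4$ or every word is accepted with probability at most $1/4$, under the promise that one of the two holds.

Let $B$ announce letters and, at a time of his choice, an end marker. Player $A$ has one action, and his private state follows the automaton. His signal is constant until the round after the end marker, when it shows whether the state is accepting. The game then stops, with payoff $-1$ for acceptance and $0$ otherwise. Its value is minus the supremum of the acceptance probabilities. The game $\widehat{\mathcal P}$ is computable from the automaton, and by Theorem 1(c) and Remark 1 it has the same value. An approximation within $1/5$ would decide the promise problem. ∎

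Theorems 2 and 3 give a complete classification. For fixed delays and a fixed bound on team size, every game with a terminal payoff has a value if and only if $d=1$ or the bound is one.

## V. DISCUSSION

### A. Why the Threshold Is at Two

When $d=1$, the members of a team know each other's previous states. The unused part of an old prescription is then irrelevant, and everything that determines the team's continuation prospects becomes public after $D$ periods. Theorem 2 rests on this fact.

When $d\ge2$, the team does not commonly know which part of its last table was inspected. To be sure of passing condition 3, it must make the new table consistent with all three old shares. The obligation passes from each table to the next, although at most two shares of any secret are ever seen. Thus the partially realized prescriptions of [1], which cover only $d-1$ periods, can carry information that stays both secret and payoff-relevant forever.

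### B. Scope of the Results

The simulation uses joint randomization that is hidden from the opponent, as the notion of Team Nash Equilibrium in [1] allows. It does not cover private signals that are correlated across opponents, or payoffs that depend on states that are never signaled. Proposition 1 shows that games with private states are the appropriate class for comparison.

The penalty $M$ is large, and we have not optimized it. If the payoffs in Theorem 3(a) are rescaled to $[-1,1]$, the gap between the two values becomes $1/(8M)$. The nonexistence result needs an infinite horizon, so it does not conflict with the finite-horizon existence theorem of [1].

## VI. CONCLUSION AND FUTURE WORK

In finite zero-sum games between teams with intra-team delay at least two, publishing every state after a bounded delay does not remove long-lived private information. Such games simulate all games with private states and preserve their lower and upper values. For terminal payoffs, the value is guaranteed to exist exactly when the intra-team delay is one or the teams are individuals.

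We leave three questions open. Does Theorem 2 extend to all bounded Borel payoffs? Is the value in Theorem 2 computable? Do approximate equilibria exist for non-zero-sum terminal payoffs when $d=1$?

## APPENDIX

### A. Proof of Proposition 1

As in [1, Lemmas 1 and 2], replace team $i$ by a coordinator. She knows $(U_{1:t-1},X_{1:t-D},X^i_{1:t-d})$ and her past prescriptions. She chooses a prescription $\Gamma_t^i$, which maps each member's $X^{i,j}_{t-d+1:t}$ to an action. Her strategies are equivalent to those of the team.

Condition on the information of both coordinators. By Bayes' rule, the unshared blocks $X^A_{t-d+1:t}$ and $X^B_{t-d+1:t}$ are independent, and the law of block $i$ is proportional to

$$\prod_{s=t-d+1}^{t}\mathbb P(x_s^i\mid x_{s-1}^i,U_{s-1})\prod_{s=t-d+1}^{t-1}\mathbf 1_{\{\Gamma_s^i(x^i_{s-d+1:s})=U_s^i\}} .$$

Let player $i$'s private state consist of $X^i_{t-D-d:t-d}$, $\Gamma^i_{t-d+1:t-1}$, $U^i_{t-d:t-1}$ and $U^{-i}_{t-d:t-2}$, and let his action be $\Gamma^i_t$. His transition draws $(U_t^i,X^i_{t-d+1})$ from the law induced by the display and by $\Gamma_t^i$, and emits the signal $(U_t^i,X^i_{t-D+1})$. The remaining argument $U^{-i}_{t-1}$ is part of the opponent's last signal. At impossible states the transition is arbitrary.

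There are finitely many such laws and all are rational, so they have the form (2). Observing the noise only gives the player additional private randomization. The signals determine the play and have the same law as in the coordinators' game. ∎

### B. Proof of Lemma 1

Let $\mathcal G_t$ consist of $\mathcal H_t$, the opponent's pure strategy, and the opponent's states up to $t$. We define $S$ inductively. At the same time we prove (a) and the following statement.

**Uniformity.** *On $\{S\ge t\}$, the questions $Q_{t-d+1:t}$ and the pads $\kappa_t^1,\kappa_t^2$ are independent and uniform given $\mathcal G_t$.*

Questions with negative indices are omitted. The statement is clear for $t=0$.

Suppose $S\ge t$. By (a), the earlier tables are determined by $\mathcal H_t$. Since encodings are injective, each earlier pad of an agent is determined by $\mathcal H_t$ and her own question in that period. The failure flag is off. Hence, given $\mathcal H_t$, the answers in period $t$ are functions

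$$a^1(K_{t-d+1:t-1},K_t,\kappa_t^1)\qquad\text{and}\qquad a^2(v_{t-d+1:t-1},v_t,\kappa_t^2),$$

where $a^1$ includes the announcement.

Put $S=t$ if the test fails for some value of $(Q_{t-d+1:t},\kappa_t^1,\kappa_t^2)$. This event is determined by $\mathcal H_t$. By uniformity, each such value has probability at least $23^{-d}n^{-2}=p$. This proves (b).

Suppose instead that the test is passed for all values. Define a table by

$$\mathsf T_t(v)=a^2\big((y,\dots,y),\,v,\,0\big),$$

where $y$ denotes the variable of that name. This variable belongs to every clause, so the sequence $(y,\dots,y)$ is compatible with every sequence of earlier clauses. By condition 1, agent 1 gives $v$ the value $\mathsf T_t(v)$ whenever her clause contains $v$, whatever her earlier clauses and her pad are. Every sequence of questions of agent 2 is compatible with some sequence of clauses. Applying condition 1 again, agent 2 also always answers from $\mathsf T_t$. In particular, the announcement is $\mathsf T_t(y)$.

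By condition 2, $\mathsf T_t$ satisfies every clause, so (4) holds. For $t\ge1$, the question $Q_{t-1}$ is among those we vary, because $d\ge2$. We may therefore take $K_{t-1}=K_t=\mathrm{Share}_\ell$ for each $\ell$. Condition 3 then says that the first component of $\mathsf T_t(x_\ell)$ is the second component of $\mathsf T_{t-1}(x_\ell)$. Summing over $\ell$ completes the proof of (a) for period $t$.

It remains to prove uniformity at $t+1$ on $\{S>t\}$. Each $u_t^j$ is a function of $\mathcal H_t$ and agent $j$'s present question, minus $\kappa_t^j$. Thus $(Q_{t-d+1:t},u_t^1,u_t^2)$ is uniform given $\mathcal G_t$. The announcement is determined by $\mathcal G_t$. So is the opponent's action, because $D\ge d$. Passing to $\mathcal G_{t+1}$ therefore adds only $u_t^1$, $u_t^2$, the oldest question $Q_{t-d+1}$, functions of these, and independent noise. The questions $Q_{t-d+2:t}$ remain uniform, and the question and pads of period $t+1$ are fresh. ∎

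### C. Proof of Lemma 2

Under $\tau^*$, the key $k_t$ and the coin $c_t$ are independent and uniform. We may instead draw $w_t$ and $c_t$ independently and set $k_t=w_t-c_t$. The simulated states, actions and signals then evolve exactly as in $\mathcal P$ under $\tau$. The coins, questions and pads are independent uniform variables, which the simulator can draw.

Agent 2's answer is part of agent 1's answer. Answers and pads determine the encrypted actions. It therefore suffices to simulate agent 1's answer. Condition on the past, the secrets, their sharings, the coin and the present question. The shift $b$ and the list sharings are fresh, and (5) gives the following laws.

- *List.* The answer consists of independent uniform sharings of the entries $\rho_t(\xi+b)$, with $b$ uniform. This law depends only on $\mathcal C_t(y_t)$, which the simulator knows.
- *Offset.* The triple $(L_\ell(\pi))_\ell$ is a fresh uniform sharing of $x_1+x_2+x_3$. Hence $(o_1,o_2,o_3)$ is a uniform sharing of zero.
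- *$\mathrm{Share}_\ell$.* The pointer $\pi$ is uniform, and $L_\ell$ is an independent uniform function. Also $x_\ell=(s_{t,\ell},s_{t+1,\ell})$ and $o_\ell=x_\ell-L_\ell(\pi)$.

Apart from the signals, the secrets thus enter the record only through the shares exposed by Share clauses. The sharing of $\theta_t$ is used in periods $t-1$ and $t$ only, and each of these periods exposes at most one share. The exposed indices are determined by the questions, which can all be drawn in advance, independently of everything else.

Any two shares are independent and uniform whatever the secret is. We may therefore draw the exposed shares uniformly in advance, and complete the sharing once $\theta_t$ is formed. The completing shares never appear in the record.

The simulator accordingly replaces each sharing by three independent uniform elements of $\Theta$ and generates the answers from the three laws above. It needs only the signals, and it does not depend on $\tau$. ∎

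### D. Proof of Lemma 3

Player $A$ runs a private copy of $\widehat{\mathcal P}$. He draws a pure strategy from $\hat\sigma$, draws his team's questions and pads, and obtains team $B$'s states and actions from the simulator. He first runs period 0, drawing its coin himself.

Suppose that $S\ge t\ge1$ in the copy. By Lemma 1, the table of period $t-1$ defines a secret $\theta_t=(z,\varphi,k)$. Suppose also that $z$ is his real state $z_t^A$. For $t=1$ this holds by the definition of $\mathcal C_0$.

In round $t$ he plays $\varphi(y^B_{t-1})$. After observing $w_t^A$, he sets $c_t=w_t^A-k$ in the copy. This coin is uniform and independent of the past, as required. He then runs period $t$ for his own team. If $S>t$, Lemma 1(a) and (3) show that the announcement is his real signal $y_t^A$ and that $\theta_{t+1}$ contains his real state $z_{t+1}^A$. Finally he gives $y_t^B$ to the simulator, which completes period $t$. This order is legitimate because actions within a period are simultaneous. Once the copy has reached period $S$, he plays arbitrarily in all later rounds.

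This defines a randomized strategy $\sigma$ that does not depend on $\tau$. By Lemma 2, up to period $S$ the copy has the law of $\widehat{\mathcal P}$ under $(\hat\sigma,\tau^*)$. Extending it with the correct conditional law gives the coupling. ∎

### E. Proof of Theorem 2

For single-agent teams, the information (1) does not depend on $d$. So assume $d=1$, and scale the payoff so that $|r|\le1$.

**Step 1: Plain strategies.** Let $H_t=(U_{1:t-1},X_{1:t-D})$ be the public history, and call $\Omega_t^i=X^i_{t-D+1:t-1}$ the *window* of team $i$. Each member of team $i$ knows $(H_t,\Omega_t^i)$, and beyond that only her own present state. A prescription maps each member's present state to an action. Call a strategy *plain* if it draws the prescription of period $t$ with fresh randomness, from a law that depends only on $(H_t,\Omega_t^i)$.

The probability of a finite play is a product of two factors, one for each team. The factor of team $i$ is the product of its transition probabilities and the probability that its pure strategy is consistent with the play. Whether a given pure strategy is consistent with the play before period $t$ is determined by $(H_t,\Omega_t^i)$.

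Given any strategy, define a plain one by using, at $(H_t,\Omega_t^i)$, the conditional law of the prescription given this consistency. The conditional probabilities telescope, so the team's factor is unchanged. Every strategy is therefore equivalent to a plain one against all opponents.

Let $\mathcal F_t$ be generated by team $A$'s pure strategy, $H_t$ and $\Omega_t^A$. By the same factorization, the conditional law $q_t$ of $\Omega_t^B$ given $\mathcal F_t$ depends only on $H_t$ and on team $B$'s strategy before period $t$.

**Step 2: Discounted continuation games.** At the end of period $t$, the variables $U_t$ and $X_{t-D+1}$ become public. If the game stopped in period $t-D+1$, we say that the stop is *detected* at that moment.

For a value $\Sigma$ of $\Sigma_t=(X_{t-D},U_{t-D:t-1})$, consider the continuation game in which the two windows are drawn independently from laws $\nu$ and $q$, and each team is told its own window. The first stop to be detected pays $(1-\lambda)^kr$ if it is detected after $k$ periods. Step 1 applies to this game as well.

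The payoff is continuous on the compact spaces of pure strategies. By the minimax theorem [21], the game has a value $V_\lambda(\Sigma,\nu,q)$ and optimal strategies. The functions $V_\lambda$ are bounded by 1 and are 1-Lipschitz in $\nu$ and in $q$ for the $\ell^1$ norm. We write $\|\cdot\|$ for the supremum norm over $(\Sigma,\nu,q)$.

Fix $(\Sigma,q)$ and a strategy $\tau$ of team $B$. Let $R^\lambda_\tau(\omega)$ be team $A$'s best-response payoff when its window is $\omega$. All members of $A$ know $\omega$, so

$$V_\lambda(\Sigma,\nu,q)=\min_\tau\ \langle\nu,R_\tau^\lambda\rangle .$$

**Claim.** *For all $\tau$, $\lambda$ and $\mu$ there is a plain $\tau'$ such that*

$$R^\mu_{\tau'}(\omega)\le R^\lambda_\tau(\omega)+\|V_\lambda-V_\mu\|\quad\text{for all }\omega. \tag{8}$$

Indeed, $R^\mu_{\tau'}(\omega)$ is convex and continuous in $\tau'$. The minimax theorem gives

$$\min_{\tau'}\max_\nu\ \langle\nu,R^\mu_{\tau'}-R^\lambda_\tau\rangle=\max_\nu\big[V_\mu(\Sigma,\nu,q)-\langle\nu,R^\lambda_\tau\rangle\big]\le\|V_\lambda-V_\mu\| .$$

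By Step 1, a minimizer can be taken plain.

**Step 3: The strategy of team $B$.** By the Arzelà–Ascoli theorem, $V_\lambda$ converges uniformly to some $V$ along a sequence $\lambda\to0$. Let $v$ be the value of $V$ at the initial position, where the windows have their dummy values. We show that $\overline v\le v$. The symmetric argument, with the same $V$, gives $\underline v\ge v$.

Fix $\delta\in(0,1/2]$ and put $\eta=\delta^2/(2D+8)$. Choose positive numbers $\lambda_0,\lambda_1,\dots$ with

$$\lambda_k\le\eta2^{-k},\qquad\|V_{\lambda_k}-V\|\le\eta2^{-k}.$$

In each period, team $B$ is either *patient*, with $\mu_t=\lambda_t$, or *impatient*, with $\mu_t=\lambda_0$. It holds a plain strategy $\tau_t$ for the continuation game at $(\Sigma_t,q_t)$ and plays the first move of that strategy. Put

$$R_t=R^{\mu_t}_{\tau_t}(\Omega_t^A)\in[-1,1].$$

The team starts patient, with $\tau_1$ optimal for $\lambda_1$, so $R_1\le v+\eta$. In a period $t>D$, its mode changes as follows:

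- a patient team becomes impatient if $R_{t-D}\le-2\delta$;
- an impatient team becomes patient if $R_{t-D}\ge-\delta$.

The strategy $\tau_{t+1}$ is obtained by applying (8) to the continuation of $\tau_t$, with $(\lambda,\mu)=(\mu_t,\mu_{t+1})$. The number $R_{t-D}$ is determined by $H_t$, so this defines a plain strategy. Once a stop is detected, we keep $R_t$ equal to the terminal payoff and end all mode changes.

**Step 4: The accumulated error.** Fix any strategy of team $A$. In the continuation game, $A$ could play its present prescription and best respond afterwards. Hence $R_t/(1-\mu_t)$ is at least the conditional expectation of the next best-response payoff against the continuation of $\tau_t$, where a detected stop counts as its terminal payoff. Using (8) and $\mu_t\le1/2$, we obtain

$$\mathbb E[R_{t+1}\mid\mathcal F_t]\le R_t-\mu_tR_t^-+e_t,\qquad e_t=2\mu_tR_t^++\|V_{\mu_t}-V_{\mu_{t+1}}\|. \tag{9}$$

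Here $\mu_{t+1}$ is the rate selected by the mode rule from $R_{t+1-D}$, so it is $\mathcal F_t$-measurable. After detection, (9) holds with $\mu_tR_t^-$ and $e_t$ set to zero.

Call a maximal run of impatient periods a *phase*. The errors $e_t$ have three sources.

- The terms $2\mu_tR_t^+$ of patient periods, together with the switches between consecutive patient periods, total at most $\sum_{t\ge1}4\eta2^{-t}=4\eta$.
- Entering and leaving a phase cost at most $2\eta$ each.
- If $R_t>0$ during a phase, that phase is over by period $t+D$. So a phase has at most $D$ such periods, and each costs at most $2\eta$.

Let $I_T$ be the number of upcrossings of $[-2\delta,-\delta]$ completed by $R_1,\dots,R_T$. Every completed phase yields an upcrossing, so at most $1+I_T$ phases begin by period $T$. With $E_T=\sum_{t<T}e_t$, we get

$$E_T\le4\eta+(2D+4)\eta(1+I_T)\le\delta^2(1+I_T). \tag{10}$$

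Let $\chi_t\in\{0,1\}$ indicate that an upcrossing is in progress at time $t$. It is $\mathcal F_t$-measurable. Since $R_t\ge-1$,

$$\sum_{t<T}\chi_t(R_{t+1}-R_t)\ge\delta I_T-1 .$$

By (9), the left side has expectation at most $\mathbb E[E_T]$. Combining this with (10) gives $(\delta-\delta^2)\,\mathbb E[I_T]\le1+\delta^2$. Hence, for every $T$,

$$\mathbb E[I_T]\le\frac5{2\delta},\qquad\mathbb E[E_T]\le3\delta .$$

Summing (9) now gives

$$\mathbb E[R_T]+\mathbb E\Big[\sum_{t<T}\mu_tR_t^-\Big]\le v+\eta+3\delta. \tag{11}$$

**Step 5: The payoff.** By the bound on $\mathbb E[I_T]$, there are almost surely finitely many phases. By (11), $\sum_t\mu_tR_t^-$ is almost surely finite.

Consider a play that never stops. If some phase never ends, then eventually $R_t<-\delta$ and $\mu_t=\lambda_0$, so the sum diverges. Such plays have probability zero. On almost every play that never stops, the team is therefore eventually patient forever, and $R_t>-2\delta$ for all large $t$. The payoff $0$ of such a play is at most $\liminf_tR_t+2\delta$. On a play that stops, the payoff equals $\lim_tR_t$.

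By Fatou's lemma and (11), the expected payoff is at most $v+\eta+5\delta$, whatever team $A$ does. Letting $\delta\to0$ gives $\overline v\le v$. Together with the symmetric bound $\underline v\ge v$, this proves that the game has value $v$. ∎
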